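\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathfrak{O}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\up}{\mathrm{ss}}
\newcommand{\otp}{\mathrm{otp}}
\newcommand{\seg}{\mathrm{seg}}
\newcommand{\Singl}{\mathit{Singl}}
\newcommand{\wqo}{\textsc{wqo}}
\newcommand{\fe}{\textsc{fe}}
\newcommand{\fess}{\textsc{fess}}

\begin{document}
\title[Finite elasticity and well-quasi-orders]{Finite elasticity is well-quasi-ordering\\ up to continuous deformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akama showed that the upper-closed sets of a well-quasi-order (\wqo) have finite elasticity (\fe), and that monotone continuous functions, or \emph{deformations}, preserve \fe. He asked which operations preserve \fe, and hoped to import the closure theorems of \wqo\ theory. We prove converses to his theorems, and use them to settle both matters.
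(1)~Every set system with \fe\ over a countable set is a deformation of a family of upper-closed sets of a \wqo. In particular, every second-countable Noetherian $T_0$ space embeds in the ideal completion of a \wqo.
(2)~An operation on languages that is continuous, or is induced by a relation, preserves \fe\ exactly when it is a deformation with one extra argument taken from the upper-closed sets of a \wqo. For arbitrary operations there are exactly two obstructions.
(3)~Every theorem saying that a class of labelled structures is a \wqo\ holds also for set systems with \fe\ and for Noetherian spaces. This gives a graph minor theorem with labels in any Noetherian space.
Finally, over $\mathsf{RCA}_0$, the preservation of \fe\ by unions is equivalent to Ramsey's theorem for pairs.
\end{abstract}
\maketitle

\section{Introduction}

A set system over $X$ is a family of subsets of $X$. In learning theory its members are the languages that a learner must tell apart. A standard way to prove an indexed family of recursive languages learnable from positive data is to show that it has \emph{finite elasticity} (\fe)~\cite{Wright,MSW}. We write \fess\ for a set system with \fe. Akama~\cite{Akama} gave two sources of \fess s.
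\begin{itemize}
\item The family $\up(Q)$ of upper-closed subsets of a well-quasi-order (\wqo) $Q$ is an \fess.
\item The image of an \fess\ under a monotone continuous function between Cantor spaces is an \fess. We call such a function a \emph{deformation}.
\end{itemize}

Finite elasticity looks much more general than well-quasi-ordering. The family $\Singl$ of singletons of $\Nset$ is an \fess, yet the only quasi-order in which its members are upper-closed is equality. Consider, however, Rado's \wqo~\cite{Rado} on the pairs $i<j$, in which $(i,j)\preceq(i',j')$ if $i=i'$ and $j\le j'$, or if $j<i'$. The sets $U_n=\{(i,j)\;;\;i\ne n,\ j\ge n\}$ are upper-closed. For $x\ge1$, the finite set $\{(i,x)\;;\;i<x\}$ is contained in $U_n$ exactly when $x=n$. So the singletons do come from a \wqo, through a deformation. This suggests the following questions.

\begin{question}\label{q1}
Does every \fess\ come from a \wqo\ through a deformation?
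\end{question}
\begin{question}\label{q2}
What is a necessary and sufficient condition for an operation on languages to preserve \fe?
\end{question}
\begin{question}\label{q3}
Do the closure theorems for \wqo s all have counterparts for \fess s?
\end{question}

Question~\ref{q2} is the second question of \cite{Akama}. It goes back to Moriyama--Sato~\cite{MS} and Kanazawa~\cite{Kanazawa}, and these works give sufficient conditions. Question~\ref{q3} is the aim stated in \cite[Sections 3 and 6]{Akama}. In the sequel \cite{Akama2}, better-quasi-orders are used to single out a smaller class of set systems; we keep the class of all \fess s.

The answer to Question~\ref{q1} is yes over countable sets, and so for all classes of languages. We order the finite initial segments of the members of $\cL$, and prove that the result is a \wqo\ if and only if $\cL$ is an \fess\ (Theorem~\ref{thm:rep}). The set system is recovered from this \wqo\ as in the example above. Over uncountable sets the answer is no.

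For Question~\ref{q2}, suppose that an operation $F$ is continuous, or is the inverse image by a relation. We prove that $F$ preserves \fe\ if and only if
\begin{equation}\label{eq:nf}
F(M)=\op\bigl(M\uplus W(M)\bigr),
\end{equation}
where $\op$ is a deformation and $W$ takes its values in $\up(Q)$ for a \wqo\ $Q$ (Theorem~\ref{thm:nf}). Thus Akama's two sources account for all such operations. This normal form can fail for other operations. For them we show that downward closure and complement, the two counterexamples in \cite[Section 4]{Akama}, are the only obstructions (Theorem~\ref{thm:general}).

The answer to Question~\ref{q3} is yes for every theorem about labelled structures (Theorem~\ref{thm:transfer}). The question has been studied in the language of Noetherian spaces. Goubault-Larrecq proved topological versions of the theorems of Higman and Kruskal~\cite[Section 9.7]{GL}, and transfinite words are treated in \cite{GHL}. Lopez~\cite{Lopez} covered inductively defined spaces by a general minimal bad sequence argument. Our theorem uses only the statement of a \wqo\ theorem, not its proof. It therefore reaches the graph minor theorem, whose Noetherian version is, to our knowledge, new.

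The closest earlier idea is a lemma of Pouzet~\cite{Pouzet}: a countable reflexive relation without infinite bad sequences contains a \wqo. We use it for Theorem~\ref{thm:nf}. It could also replace Theorem~\ref{thm:rep} in the proof of Theorem~\ref{thm:transfer} when all patterns are finite.

Section~\ref{sec:pre} collects the known results that we use. Sections~\ref{sec:rep}, \ref{sec:ops} and \ref{sec:transfer} answer the three questions in turn. Section~\ref{sec:logic} shows that Ramsey's theorem and K\"onig's lemma, on which the earlier preservation theorems rest, are equivalent to those theorems.

\section{Preliminaries}\label{sec:pre}

Let $\Nset=\{0,1,\ldots\}$ and $[k]=\{0,\ldots,k-1\}$. The power set $P(X)$ carries the product topology of $\{0,1\}^X$. For $R\subseteq X\times Y$, put
\[
R(x)=\{y\;;\;R(x,y)\},\qquad R^{-1}[M]=\{x\;;\;R(x)\cap M\neq\emptyset\}.
\]
The relation $R$ is \emph{finitely branching} if every $R(x)$ is finite.

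\subsection{Order theory}

A sequence $(q_i)$ is \emph{bad} for a relation $\lhd$ if $q_i\lhd q_j$ holds for no $i<j$. A \wqo\ is a quasi-order with no infinite bad sequence. For a subset $A$ of a \wqo, $\otp(A)$ is the rank of the tree of finite bad sequences in $A$. Thus
\begin{equation}\label{eq:otp}
\otp(A)=\sup_{q\in A}\bigl(\otp(A_q)+1\bigr),\quad\text{where } A_q=\{q'\in A\;;\;q\not\preceq q'\}.
\end{equation}

\begin{proposition}[\cite{Higman,dJP}]\label{prop:wqo}
Let $Q$ be a \wqo.
\begin{enumerate}
\item Every infinite sequence in $Q$ has an infinite ascending subsequence, and $\up(Q)$ has no infinite strictly ascending chain.
\item If $A\subseteq B\cup C\subseteq Q$, then $\otp(A)$ is at most the natural sum of $\otp(B)$ and $\otp(C)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Pouzet~\cite{Pouzet}]\label{prop:pouzet}
A reflexive relation $\lhd$ on a countable set that has no infinite bad sequence contains a \wqo\ on the same set.
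\end{proposition}

\begin{proof}
We recall the argument. Assume that the set is $\Nset$. By recursion on $m$, let $m\preceq n$ if either $m=n$, or
\[
m<n,\quad m\lhd n,\quad\text{and } l\preceq n \text{ for every } l<m \text{ with } l\preceq m.
\]
This is a partial order contained in $\lhd$. If it is not a \wqo, choose an infinite bad sequence $(a_i)$ with each $a_i$ as small as possible given its predecessors. The sequence is increasing in $\Nset$.

Let $l\prec a_i$. If $l\not\preceq a_j$ for infinitely many $j>i$, then $a_0,\ldots,a_{i-1},l$ followed by these $a_j$ is bad, against minimality. So, for all large $j$, every $l\prec a_i$ satisfies $l\preceq a_j$. As $a_i\not\preceq a_j$, the relation $a_i\lhd a_j$ fails for all large $j$. Hence a subsequence is bad for $\lhd$, a contradiction.
\end{proof}

\subsection{Finite elasticity}

An \emph{elastic sequence} of $\cL$ is an infinite sequence of pairs $(t_i,L_i)$ with $L_i\in\cL$ such that
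\[
t_i\in L_j\quad(i<j),\qquad t_j\notin L_j\quad(j\in\Nset).
\]
Its $t_i$ are distinct, its $L_i$ are distinct, and its subsequences are elastic. A set system is an \fess\ if it has no elastic sequence. An \emph{operation} is a function $F:P(Y)\to P(X)$. It \emph{preserves} \fe\ if $F[\cM]=\{F(M)\;;\;M\in\cM\}$ is an \fess\ for every \fess\ $\cM$ over $Y$.

Following \cite{Akama}, a \emph{production sequence} of $\cL$ is a finite sequence
\[
\pi=\langle(t_0,L_1),\ldots,(t_{m-1},L_m)\rangle
\]
with $\{t_0,\ldots,t_{i-1}\}\subseteq L_i\in\cL$ for $1\le i\le m$, and $t_j\notin L_j$ for $1\le j<m$. For an \fess\ these sequences form a well-founded tree. We write $|\pi|$ for the rank of a node. The \emph{order type} $\dim\cL$ is the rank of the root.

An operation $\op$ is a deformation exactly when each statement $x\in\op(M)$ is a finite positive Boolean combination of statements $y\in M$, constants being allowed \cite[Section 4]{Akama}. It is \emph{sequential} if no disjunction is needed, and \emph{linear} if no conjunction is needed.

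\begin{proposition}\label{prop:known}
\begin{enumerate}
\item \textup{(Wright~\cite{Wright,MSW})} If $\cL$ and $\cM$ are \fess s, then so is $\{L\cup M\;;\;L\in\cL,\ M\in\cM\}$. The same follows for the disjoint unions $L\uplus M$.
\item \textup{(Kanazawa~\cite{Kanazawa})} If $R$ is finitely branching, then $M\mapsto R^{-1}[M]$ preserves \fe.
\item \textup{(Akama~\cite{Akama})} Every deformation preserves \fe. If $Q$ is a \wqo, then $\up(Q)$ is an \fess.
\end{enumerate}
\end{proposition}

A topological space is \emph{Noetherian} if it has no infinite strictly ascending chain of open sets. The next lemma restates the bad sequence lemma of \cite[Section 9.7]{GL}.

\begin{lemma}\label{lem:dict}
Let $(V_x)_{x\in X}$ be a subbase of a space $T$, and put $L_z=\{x\;;\;z\notin V_x\}$ for $z\in T$. Then $T$ is Noetherian if and only if $\{L_z\;;\;z\in T\}$ is an \fess.
\end{lemma}

\begin{proof}
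A sequence $(x_j,L_{z_j})$ is elastic exactly when $z_j\in V_{x_j}\setminus\bigcup_{i<j}V_{x_i}$ for all $j$. Such a sequence gives a strictly ascending chain of open sets.

Conversely, a strictly ascending chain gives such a sequence for the base formed by the sets $\bigcap_{x\in u}V_x$ with $u$ finite. The set system of this base is the inverse image of $\{L_z\;;\;z\in T\}$ by the finitely branching relation $R(u)=u$. Now apply Proposition~\ref{prop:known}(2).
\end{proof}

\section{Representation of set systems by WQOs}\label{sec:rep}

We first express \fe\ as a compactness property. It is relative sequential compactness of the complements in the Ellentuck topology, and it isolates the compactness argument behind Kanazawa's lemma.

\begin{definition}
A sequence of sets $(M_i)$ \emph{settles on} $M$ if $M\subseteq M_i$ for all $i$, and each element outside $M$ belongs to only finitely many $M_i$.
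\end{definition}

\begin{lemma}\label{lem:settle}
A set system over a countable set is an \fess\ if and only if every sequence of its members has a subsequence that settles. In particular, the terms of a settling sequence form an \fess.
\end{lemma}

\begin{proof}
Suppose $(t_i,M_i)$ is elastic and $(M_i)$ settles on $M$. Then $t_0$ lies in infinitely many $M_j$, so $t_0\in M\subseteq M_0$, which is false. Since subsequences of elastic sequences are elastic, this proves the if-part.

Let $(M_i)$ be a sequence in an \fess. After passing to a subsequence, it converges pointwise to some $M$. If $M\subseteq M_i$ for infinitely many $i$, these terms settle on $M$. Otherwise choose $t_i\in M\setminus M_i$ for all large $i$. Each $t_i$ lies in $M_j$ for all large $j$, so a subsequence of $(t_i,M_i)$ is elastic, a contradiction.

Finally, a sequence of terms of a settling sequence has a subsequence that is either constant or has increasing indices. In both cases it settles.
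\end{proof}

From now on we identify a countable ground set with a subset of $\Nset$.

\begin{definition}[Segment order]
For $\cL\subseteq P(\Nset)$, let
\[
\seg(\cL)=\{(k,\,L\cap[k])\;;\;k\in\Nset,\ L\in\cL\},
\]
partially ordered by
\[
(k,\sigma)\preceq(k',\sigma')\ :\Longleftrightarrow\ k\le k'\ \text{ and }\ \sigma'\cap[k]\subseteq\sigma.
\]
\end{definition}

\begin{theorem}[Representation]\label{thm:rep}
For a set system $\cL$ over a countable set, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ is an \fess.
\item[(b)] $\seg(\cL)$ is a \wqo.
\item[(c)] $\cL\subseteq\op[\up(Q)]$ for a countable \wqo\ $Q$ and a sequential deformation $\op$.
\end{enumerate}
In this case $\otp(\seg(\cL))\le\omega^{\dim\cL+1}$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Consider a sequence $(k_i,L_i\cap[k_i])$. If $k_i$ does not tend to infinity, two terms coincide. Otherwise, by Lemma~\ref{lem:settle}, we may assume that $(k_i)$ is increasing and $(L_i)$ settles on some $L$. For large $j$,
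\[
L_j\cap[k_0]=L\cap[k_0]\subseteq L_0\cap[k_0].
\]
So the sequence is not bad.

(b)$\Rightarrow$(c). Let $Q=\seg(\cL)$. For $L\in\cL$ and $x\in\Nset$, put
\[
U_L=\{(k,\sigma)\in Q\;;\;L\cap[k]\not\subseteq\sigma\},\qquad
v_x=\{(x+1,\sigma)\in Q\;;\;x\notin\sigma\}.
\]
If $(k,\sigma)\preceq(k',\sigma')$ and $L\cap[k']\subseteq\sigma'$, then $L\cap[k]\subseteq\sigma$. Hence $U_L$ is upper-closed. The set $v_x$ is finite. If $x\in L$, then $v_x\subseteq U_L$. If $x\notin L$, then $(x+1,L\cap[x+1])$ belongs to $v_x\setminus U_L$. Therefore the sequential deformation $\op(U)=\{x\;;\;v_x\subseteq U\}$ sends $U_L$ to $L$.

(c)$\Rightarrow$(a) is Proposition~\ref{prop:known}(3).

We turn to the order type. Let $L\in\cK\subseteq\cL$ and $q=(k,L\cap[k])$. All but finitely many elements of $\seg(\cK)_q$ lie in one of the finitely many sets
\begin{equation}\label{eq:pieces}
\seg(\{K\in\cK\;;\;u\in K\}),\qquad u\in[k]\setminus L.
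\end{equation}
By Proposition~\ref{prop:wqo}(2), if each of these has order type at most $\omega^\beta$, then $\otp(\seg(\cK)_q)<\omega^{\beta+1}$.

Call $t$ \emph{fresh} for a production sequence $\pi$ if $\pi$ is empty or $t$ is not in its last language. Let $\cL(\pi,t)$ consist of the members of $\cL$ that contain $t$ and all the elements $t_i$ of $\pi$. We show by induction on $|\pi|$ that
\[
\otp(\seg(\cL(\pi,t)))\le\omega^{|\pi|}\qquad\text{whenever $t$ is fresh for $\pi$.}
\]
Take $\cK=\cL(\pi,t)$, and $L$ and $q$ as above. Appending $(t,L)$ to $\pi$ gives a production sequence $\pi'$ with $|\pi'|<|\pi|$. The sets \eqref{eq:pieces} are $\seg(\cL(\pi',u))$ with $u$ fresh for $\pi'$. So $\otp(\seg(\cK)_q)<\omega^{|\pi'|+1}\le\omega^{|\pi|}$, and \eqref{eq:otp} completes the induction.

Now take $\cK=\cL$. By the case of empty $\pi$, the sets \eqref{eq:pieces} have order type at most $\omega^{\dim\cL}$. The bound follows from \eqref{eq:otp}.
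\end{proof}

The \emph{ideal completion} of $Q$ is the space of nonempty, directed, lower-closed subsets $I$ of $Q$. Its subbasic open sets are $\{I\;;\;q\in I\}$ for $q\in Q$.

\begin{corollary}\label{cor:ideal}
A second-countable $T_0$ space is Noetherian if and only if it embeds in the ideal completion of a countable \wqo. It then has a base that is a \wqo\ under reverse inclusion.
\end{corollary}

\begin{proof}
The ideal completion of a \wqo\ is Noetherian by Lemma~\ref{lem:dict} and Proposition~\ref{prop:known}(3), and so are its subspaces.

Conversely, let $(V_x)_{x\in\Nset}$ be a base of a Noetherian $T_0$ space. Define $L_z$ as in Lemma~\ref{lem:dict}, and let $Q$ be the segment order of the family of all $L_z$. By Theorem~\ref{thm:rep} it is a \wqo. The set $I_z=Q\setminus U_{L_z}$ is the lower closure of the chain $(k,L_z\cap[k])_{k\in\Nset}$, so it is an ideal. For $q=(k,\sigma)\in Q$, the set
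\[
B_q=\{z\;;\;q\in I_z\}=\bigcap_{x\in[k]\setminus\sigma}V_x
\]
is open, and $V_x=\bigcup_{q\in v_x}B_q$. Hence the $B_q$ form a base, and $z\mapsto I_z$ is an embedding. Moreover $q\preceq q'$ implies $B_q\supseteq B_{q'}$.
\end{proof}

\begin{example}\rm
Countability is needed in Theorem~\ref{thm:rep}. The singletons of an uncountable set form an \fess. If they lay in a monotone image of $\up(Q)$, then $Q$ would have uncountably many pairwise incomparable lower-closed sets. We check that no \wqo\ does.

Call a set \emph{countably directed} if each of its countable subsets has an upper bound in it. Every lower-closed set is a countable union of countably directed sets. Indeed, take a minimal counterexample $D$. It has elements $p_0,p_1,\ldots$ with no common upper bound in $D$, so it is the union of the smaller lower-closed sets $D_{p_n}$, a contradiction.

Given an uncountable antichain, take a member $D^0$. Some countably directed $P_0\subseteq D^0$ fails to be contained in each of uncountably many members. Repeating this among those members, we obtain countably directed sets $P_i\subseteq D^i$ with $P_i\not\subseteq D^j$ for $i<j$. Choose $q_i\in P_i$ above an element of $P_i\setminus D^j$ for every $j>i$. Then $q_i\notin D^j$ and $q_j\in D^j$, so $(q_i)$ is bad.
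\end{example}

\section{The operations that preserve finite elasticity}\label{sec:ops}

We begin with the converse of Kanazawa's lemma. It holds for sets of any cardinality.

\begin{theorem}[Relations]\label{thm:rel}
For $R\subseteq X\times Y$, the following are equivalent.
\begin{enumerate}
\item[(a)] The operation $M\mapsto R^{-1}[M]$ preserves \fe.
\item[(b)] It sends every family of pairwise disjoint finite sets to an \fess.
\item[(c)] $R=R_0\cup R_1$, where $R_0$ is finitely branching, and there is a \wqo\ $\preceq$ on $X$ such that $x\preceq x'$ implies $R_1(x)\subseteq R_1(x')$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). A family of pairwise disjoint sets is an \fess, because an elastic sequence has $t_0\in L_1\cap L_2$ and $L_1\ne L_2$.

(b)$\Rightarrow$(c). Define a quasi-order by letting $x\preceq x'$ if $R(x)\setminus R(x')$ is finite.

Suppose $(x_i)$ is an infinite bad sequence. Each set $R(x_i)\setminus R(x_j)$ with $i<j$ is infinite, so we can choose elements $y_{ij}$ from these sets, all distinct. The finite sets $M_j=\{y_{ij}\;;\;i<j\}$ are pairwise disjoint, and $(x_j,R^{-1}[M_j])$ is elastic. This contradicts (b). So $\preceq$ is a \wqo.

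Put
\[
R_1(x)=\bigcap_{x'\succeq x}R(x'),\qquad
R_0(x)=R(x)\setminus R_1(x)=\bigcup_{x'\succeq x}\bigl(R(x)\setminus R(x')\bigr).
\]
Then $R=R_0\cup R_1$, and $R_1$ is monotone by transitivity.

Suppose $R_0(x)$ is infinite. It is a union of finite sets, so we can successively choose $x_j\succeq x$ and
\[
y_j\in\bigl(R(x)\setminus R(x_j)\bigr)\setminus\bigcup_{i<j}\bigl(R(x)\setminus R(x_i)\bigr).
\]
The $y_j$ are distinct, $y_j\notin R(x_j)$, and $y_j\in R(x_i)$ for $i<j$. Thus $(x_j,R^{-1}[\{y_j\}])$ is elastic, again contradicting (b).

(c)$\Rightarrow$(a). We have $R^{-1}[M]=R_0^{-1}[M]\cup R_1^{-1}[M]$, and $R_1^{-1}[M]$ is upper-closed. Apply Proposition~\ref{prop:known}.
\end{proof}

\begin{corollary}
Suppose each $y$ belongs to $R(x)$ for only finitely many $x$. Then $M\mapsto R^{-1}[M]$ preserves \fe\ if and only if $R(x)$ is finite for all but finitely many $x$.
\end{corollary}

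\begin{proof}
For the if-part, let $R_1(x)=R(x)$ for the finitely many exceptional $x$, let $R_1(x)=\emptyset$ otherwise, and order $X$ by inclusion of the sets $R_1(x)$.

Conversely, assume (c) and suppose that $R(x)$ is infinite for infinitely many $x$. These $x$ include an ascending sequence of distinct elements $x_i$. The nonempty set $R_1(x_0)$ is then contained in every $R(x_i)$, against the hypothesis.
\end{proof}

For instance, the right quotient by a fixed language $K$ has $R(x)=xK$. So it preserves \fe\ exactly when $K$ is finite.

Next comes the converse of Akama's theorem on deformations.

\begin{theorem}[Normal form]\label{thm:nf}
Let $X$ and $Y$ be countable. Let $F:P(Y)\to P(X)$ be continuous, or the inverse image by a relation. Then $F$ preserves \fe\ if and only if it has the form \eqref{eq:nf} for a countable \wqo\ $Q$, a function $W:P(Y)\to\up(Q)$ and a deformation $\op:P(Y\uplus Q)\to P(X)$.
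\end{theorem}

\begin{proof}
The if-part follows from Proposition~\ref{prop:known}. For a relation, the only-if-part follows from Theorem~\ref{thm:rel}, with $Q=(X,\preceq)$ and $W(M)=R_1^{-1}[M]$.

So let $F$ be continuous and preserve \fe. Replacing $F(M)$ by $F(M\cap Y)$, we may assume $X=Y=\Nset$. By compactness there is a strictly increasing function $\ell$ such that $F(M)\cap[k]$ depends only on $M\cap[\ell(k)]$. Let $Q=\{(k,\sigma)\;;\;\sigma\subseteq[\ell(k)]\}$. Define a reflexive relation on $Q$ by letting $(k,\sigma)\lhd(k',\sigma')$ if $k\le k'$ and the following implication holds:
\[
\sigma'\cap[\ell(k)]\subseteq\sigma\ \Longrightarrow\ F(\sigma')\cap[k]\subseteq F(\sigma).
\]

We claim that $\lhd$ has no infinite bad sequence. Suppose $(k_i,\sigma_i)$ is one. Its terms are distinct, so we may assume that $(k_i)$ is increasing and that $(\sigma_i)$ converges pointwise to a set $M$. For $i<j$ the implication fails. Taking $j$ so large that $\sigma_j$ and $M$ agree on $[\ell(k_i)]$, we get
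\[
M\cap[\ell(k_i)]\subseteq\sigma_i,\qquad F(M)\cap[k_i]\not\subseteq F(\sigma_i).
\]
Put $M_i=M\cup\sigma_i$. The first formula gives $M_i\cap[\ell(k_i)]=\sigma_i$. The second then gives $F(M)\not\subseteq F(M_i)$ for every $i$.

On the other hand, $(M_i)$ settles on $M$. By Lemma~\ref{lem:settle} and the hypothesis on $F$, a subsequence of $(F(M_i))$ settles. By continuity it settles on $F(M)$. This contradiction proves the claim.

By Proposition~\ref{prop:pouzet}, $\lhd$ contains a \wqo\ $\preceq$ on $Q$. Define an upper-closed set by
\[
W(M)=\{q\in Q\;;\;q\not\preceq(k,M\cap[\ell(k)])\text{ for all }k\}.
\]
We show that $x\notin F(M)$ if and only if some $\sigma\subseteq[\ell(x+1)]$ satisfies
\begin{equation}\label{eq:cert}
x\notin F(\sigma),\qquad M\cap[\ell(x+1)]\subseteq\sigma,\qquad (x+1,\sigma)\notin W(M).
\end{equation}
If $x\notin F(M)$, take $\sigma=M\cap[\ell(x+1)]$. Conversely, assume \eqref{eq:cert}. By the third condition, $(x+1,\sigma)\lhd(k,\sigma')$ for some $k>x$ and $\sigma'=M\cap[\ell(k)]$. By the second condition and the definition of $\lhd$, we have $F(\sigma')\cap[x+1]\subseteq F(\sigma)$. By the first, $x\notin F(\sigma')$. Since $x<k$, this means $x\notin F(M)$.

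For fixed $x$ there are finitely many $\sigma$. The statement that none of them satisfies \eqref{eq:cert} is a finite positive Boolean combination of membership statements about $M$ and $W(M)$. These combinations define $\op$.
\end{proof}

The normal form does not extend to all operations, even to those that are $\Pi$-continuous in the sense of \cite{Akama}.

\begin{example}\rm
Let $X=Y$ be the tree of finite sequences of natural numbers. Let $x\in F(M)$ if $M$ contains a child of $x$ or contains two incomparable nodes.

To see that $F$ preserves \fe, let $(t_i,F(M_i))$ be elastic. Each $M_j$ is a chain, since $F(M_j)\ne X$. Hence the $t_i$ are pairwise comparable, and we may assume that $t_{i+1}$ properly extends $t_i$. Let $y_i$ be the child of $t_i$ on the way to $t_{i+1}$. For $j>i+1$, the chain $M_j$ contains a child of $t_i$ and a child of $t_{i+1}$, so it contains $y_i$. Also $y_j\notin M_j$. Thus $(y_{2i},M_{2i})$ is elastic.

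Suppose $F$ has the form in Theorem~\ref{thm:nf}. Let $E_x\subseteq Y$ and $E'_x\subseteq Q$ be the finite sets that occur in the formula of $\op$ for $x$. Let $x_0$ be the root, and let $x_{i+1}$ be a child of $x_i$ outside $E_{x_0}\cup\cdots\cup E_{x_i}$. Put $M_j=\{x_1,\ldots,x_j\}$. By Lemma~\ref{lem:settle} there are $i<j$ with $W(M_j)\cap E'_{x_i}\subseteq W(M_i)$. We also have $M_j\cap E_{x_i}\subseteq M_i$. Since $x_i\in F(M_j)$, positivity gives $x_i\in F(M_i)$, which is false.
\end{example}

For arbitrary operations a local version survives. Condition (b) below says that $F$ is continuous along settling sequences, up to a nondeterministic choice of the limit from an \fess. It is a form of Fuller's subcontinuity~\cite{Fuller}.

\begin{theorem}[Arbitrary operations]\label{thm:general}
Let $X$ and $Y$ be countable. For any $F:P(Y)\to P(X)$, the following are equivalent.
\begin{enumerate}
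\item[(a)] $F$ preserves \fe.
\item[(b)] For each $M\subseteq Y$ there is an \fess\ $\Lambda(M)$ such that, whenever $(M_i)$ settles on $M$, a subsequence of $(F(M_i))$ settles on a member of $\Lambda(M)$.
\item[(c)] There are no linear deformation $\op:P(\Nset)\to P(Y)$ and elements $x_0,x_1,\ldots$ of $X$ for which the operation
\[
G(S)=\{i\;;\;x_i\in F(\op(S))\}
\]
agrees on $\Singl$ with the downward closure or with the complement.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\Lambda(M)$ consist of all $N$ such that $(F(M_i))$ settles on $N$ for some sequence $(M_i)$ settling on $M$. By Lemma~\ref{lem:settle}, we need only show that $\Lambda(M)$ is an \fess.

Suppose $(t_j,N_j)$ is an elastic sequence of $\Lambda(M)$. A late term $M'_j$ of a sequence witnessing $N_j\in\Lambda(M)$ satisfies
\[
M\subseteq M'_j,\qquad M'_j\cap[j]=M\cap[j],\qquad N_j\subseteq F(M'_j),\qquad t_j\notin F(M'_j).
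\]
Then $(M'_j)$ settles on $M$, while $(t_j,F(M'_j))$ is elastic. This contradicts (a).

(b)$\Rightarrow$(a) follows from Lemma~\ref{lem:settle}.

(a)$\Rightarrow$(c). The operation $G$ is a composite of $F$ with two deformations, so $G[\Singl]$ is an \fess. Neither the sets $[j+1]$ nor the sets $\Nset\setminus\{j\}$ form an \fess.

(c)$\Rightarrow$(a). Suppose $(x_j,F(M_j))$ is elastic, with all $M_j$ in an \fess. By Lemma~\ref{lem:settle} we may assume that $(M_j)$ settles on some $M$. By Ramsey's theorem we may also assume that $x_i\in F(M_j)$ holds for all pairs $i>j$ or for none. In the two cases put, respectively,
\[
\op(S)=M\cup\bigcup_{j\in S}M_j,\qquad \op(S)=M\cup\bigcup_{j\in S}M_{j+1}.
\]
These are linear deformations, because each $y\notin M$ lies in only finitely many $M_j$. We get $G(\{j\})=\Nset\setminus\{j\}$ in the first case, and $G(\{j\})=[j+1]$ in the second.
\end{proof}

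\section{Transfer of closure theorems from WQOs}\label{sec:transfer}

The theorems of Dickson, Higman, Kruskal and Robertson--Seymour each say that a class of structures with labels in a \wqo\ is a \wqo. We fix a common form for such statements.

\begin{definition}[Shape system]
A \emph{shape system} $\bC$ consists of
\begin{itemize}
\item a set of \emph{shapes} $s$, each with a set $\underline{s}$ of \emph{places};
\item for all shapes $s$ and $t$, a set of functions $\underline s\to\underline t$ called \emph{embeddings}, which include the identities and are closed under composition;
\item a distinguished set of shapes, called \emph{patterns}.
\end{itemize}
A \emph{pattern over} a set $X$ is a pair $(s,a)$, where $s$ is a pattern and $a:\underline s\to X$ has finite range.
\end{definition}

A shape system acts on quasi-orders, on set systems and on spaces.
\begin{itemize}
\item For a quasi-order $Q$, let $\bC(Q)$ be the set of patterns over $Q$. Put $(s,a)\preceq(t,b)$ if some embedding $f$ of $s$ in $t$ has $a(p)\preceq b(f(p))$ for all $p$.

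\item For a set system $\cL$ over $X$, a shape $t$ and $\lambda:\underline t\to\cL$, let $L(t,\lambda)$ be the set of patterns $(s,a)$ over $X$ such that every embedding $f$ of $s$ in $t$ has a place $p$ with $a(p)\in\lambda(f(p))$. Let $\bC(\cL)$ be the family of all $L(t,\lambda)$.

\item For a space $T$, let $\bC(T)$ be the set of pairs $(t,\lambda)$, where $t$ is a shape and $\lambda:\underline t\to T$. Each pattern $(s,a)$ over the set of open subsets of $T$ gives a subbasic open set
\[
\langle s,a\rangle=\{(t,\lambda)\;;\;\text{some embedding $f$ has }\lambda(f(p))\in a(p)\text{ for all }p\}.
\]
\end{itemize}

For example, take a single pattern with two places, whose only embedding is the identity. Then $\bC(Q)=Q\times Q$ and $\bC(T)=T\times T$. The members of $\bC(\cL)$ are the sets $\{(x,x')\;;\;x\in L\text{ or }x'\in L'\}$, whose diagonals are the unions $L\cup L'$.

\begin{theorem}[Transfer]\label{thm:transfer}
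For every shape system $\bC$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\bC(Q)$ is a \wqo\ for every countable \wqo\ $Q$.
\item[(b)] $\bC(\cL)$ is an \fess\ for every \fess\ $\cL$.
\item[(c)] $\bC(T)$ is Noetherian for every Noetherian space $T$.
\end{enumerate}
No countability is assumed in \textup{(b)} and \textup{(c)}.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose the pairs $((s_i,a_i),L(t_i,\lambda_i))$ form an elastic sequence. Only countably many elements occur in the ranges of the $a_i$. Intersecting every member of $\cL$ with the set of these elements keeps $\cL$ an \fess\ and keeps the sequence elastic. So we may assume that $\cL$ is over $\Nset$.

Since $(s_i,a_i)\notin L(t_i,\lambda_i)$, there is an embedding $f_i$ of $s_i$ in $t_i$ such that
\[
a_i(p)\notin K_i(p):=\lambda_i(f_i(p))\qquad\text{for every place $p$ of $s_i$.}
\]
Choose $k_i$ larger than all values of $a_i$, and put
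\[
b_i(p)=\bigl(k_i,\,K_i(p)\cap[k_i]\bigr)\in\seg(\cL).
\]
The function $b_i$ has finite range, even if $s_i$ is infinite. By Theorem~\ref{thm:rep} and (a), there are $i<j$ and an embedding $g$ of $s_i$ in $s_j$ with $b_i(p)\preceq b_j(g(p))$ for all $p$. Thus $K_j(g(p))\cap[k_i]\subseteq K_i(p)$, and hence $a_i(p)\notin K_j(g(p))$ for all $p$. The embedding $f_j\circ g$ now shows that $(s_i,a_i)\notin L(t_j,\lambda_j)$, a contradiction.

(b)$\Rightarrow$(c). For $z\in T$, let $L_z$ be the set of open sets that omit $z$. By Lemma~\ref{lem:dict} the $L_z$ form an \fess. A point $(t,\lambda)$ lies outside $\langle s,a\rangle$ exactly when $(s,a)$ belongs to $L(t,\,p\mapsto L_{\lambda(p)})$. By (b) and Lemma~\ref{lem:dict}, $\bC(T)$ is Noetherian.

(c)$\Rightarrow$(a). Let $T$ be $Q$ with the topology $\up(Q)$. It is Noetherian by Proposition~\ref{prop:wqo}(1). Suppose $(s_i,a_i)$ is an infinite bad sequence in $\bC(Q)$, and let $a_i'(p)$ be the upper closure of $a_i(p)$. The open set $\langle s_i,a'_i\rangle$ contains the point $(s_i,a_i)$ and no point $(s_j,a_j)$ with $j>i$. The successive unions of these open sets are strictly ascending, against (c).
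\end{proof}

We apply the theorem to two known results.

\begin{proposition}\label{prop:deep}
Let $Q$ be a \wqo.
\begin{enumerate}
\item \textup{(Robertson--Seymour~\cite[1.7]{RS})} Let $G_0,G_1,\ldots$ be finite graphs with edges labelled in $Q$. Then for some $i<j$, $G_i$ is a minor of $G_j$ in such a way that each edge of $G_i$ is represented by an edge whose label is at least as large.
\item \textup{(Nash-Williams~\cite{NW})} The transfinite sequences in $Q$ with finite range form a \wqo\ under termwise domination by a subsequence.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:minor}
Let $T$ be a Noetherian space and $\kappa$ an infinite cardinal.
\begin{enumerate}
\item Consider the graphs of size less than $\kappa$ with edges labelled in $T$. For a finite graph $H$ and open sets $(U_e)_{e\in E(H)}$, take the set of labelled graphs that have $H$ as a minor with each $e$ represented by an edge labelled in $U_e$. The topology generated by these sets is Noetherian.
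\item Consider the words over $T$ of ordinal length less than $\kappa$. For a sequence $(U_\xi)_{\xi<\alpha}$ of open sets with finite range, take the set of words that have a subword in $\prod_{\xi<\alpha}U_\xi$. The topology generated by these sets is Noetherian.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), the shapes are the graphs, the places are the edges, the embeddings are the edge maps of minor models, and the patterns are the finite graphs. For (2), the shapes and the patterns are the ordinals below $\kappa$, and the embeddings are the strictly increasing maps. In both cases Proposition~\ref{prop:deep} gives condition (a) of Theorem~\ref{thm:transfer}.
\end{proof}

When $T$ is a point and $\kappa=\omega$, part (1) is the graph minor theorem. In general the labels need not be a \wqo\ under the specialization order of $T$; for the Zariski topology on $\mathbb{C}^n$ that order is equality. Related topologies on transfinite words were proved Noetherian in \cite{GHL,Lopez}.

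\section{The strength of the Ramsey and K\"onig arguments}\label{sec:logic}

Wright proved Proposition~\ref{prop:known}(1) by Ramsey's theorem, and Kanazawa proved Proposition~\ref{prop:known}(2) by K\"onig's lemma. We show that each implication reverses.

We work in $\mathsf{RCA}_0$~\cite{Simpson}. A set system is given as a sequence of sets $(L_e)_{e\in\Nset}$, and an elastic sequence as a function $i\mapsto(t_i,e_i)$. A finitely branching relation is given by codes of the finite sets $R(x)$. The segment order is a quasi-order on the pairs $(k,e)$.

Let $\mathsf{RT}^2_2$ be Ramsey's theorem for pairs and two colors. Let $\mathsf{SRT}^2_2$ be its restriction to the colorings $c$ for which every $\lim_e c(x,e)$ exists. Let $\mathsf{ADS}$ say that every linear order on $\Nset$ has an infinite ascending or descending sequence. We use the following facts over $\mathsf{RCA}_0$.
\begin{itemize}
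\item $\mathsf{ADS}$ implies the cohesiveness principle $\mathsf{COH}$ and $\Sigma^0_2$-bounding~\cite{HS}.
\item $\mathsf{SRT}^2_2$ and $\mathsf{COH}$ together imply $\mathsf{RT}^2_2$~\cite{CJS}.
\item $\mathsf{ACA}_0$ is equivalent to K\"onig's lemma, and to the existence of the range of every injection $\Nset\to\Nset$. It proves that Cantor space is sequentially compact~\cite[Chapter III]{Simpson}.
\end{itemize}

\begin{theorem}\label{thm:logic}
Over $\mathsf{RCA}_0$:
\begin{enumerate}
\item Wright's theorem is equivalent to $\mathsf{RT}^2_2$.
\item Kanazawa's lemma is equivalent to $\mathsf{ACA}_0$, and so is the implication \textup{(a)}$\Rightarrow$\textup{(b)} of Theorem~\ref{thm:rep}.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Given an elastic sequence $(t_j,L_j\cup M_j)$, color each pair $i<j$ according to whether $t_i\in L_j$. An infinite homogeneous set gives an elastic sequence of one of the two systems. This is Wright's proof.

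Now assume Wright's theorem. For a linear order $\sqsubset$ on $\Nset$, put $L_e=\{x\;;\;x\sqsubset e\}$ and $M_e=\{x\;;\;e\sqsubset x\}$. The pairs $(e,L_e\cup M_e)$ form an elastic sequence. So one of the two systems has an elastic sequence $(t_i,e_i)$. For the first system this means $t_i\sqsubset e_j\sqsubseteq t_j$ for $i<j$, so $(t_i)$ is ascending. For the second it is descending. This proves $\mathsf{ADS}$.

Next let $c$ be a coloring with colors $0,1$ whose limits exist. Put $L^a_e=\{x<e\;;\;c(x,e)=a\}$. Since $L^0_e\cup L^1_e=[e]$, for some $a$ the system $(L^a_e)_e$ has an elastic sequence $(t_i,e_i)$. The $e_j$ are distinct and $c(t_i,e_j)=a$ for $j>i$, so every $t_i$ has limit color $a$. The $t_i$ are distinct, so there is an infinite set $H$ consisting of values of $(t_i)$.

By $\Sigma^0_2$-bounding, each finite subset of $H$ is joined in color $a$ to all large numbers. We can therefore choose an infinite homogeneous subset of $H$ greedily. This proves $\mathsf{SRT}^2_2$, and hence $\mathsf{RT}^2_2$.

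(2) The proofs of Lemma~\ref{lem:settle} and of (a)$\Rightarrow$(b) use only the sequential compactness of Cantor space and arithmetically defined subsequences. So they go through in $\mathsf{ACA}_0$. Kanazawa's lemma follows from Lemma~\ref{lem:settle}: if $(M_i)$ settles on $M$ and $R$ is finitely branching, then $(R^{-1}[M_i])$ settles on $R^{-1}[M]$.

Conversely, suppose the range of an injection $f$ does not exist. Let $\chi_e$ be the characteristic function of $\{f(0),\ldots,f(e-1)\}$. Let $L_e$ be the set of binary strings that are initial segments of $\chi_e$ of length less than $e$.

Suppose $(t_i,e_i)$ is an elastic sequence of this system. Each $t_i$ is an initial segment of $\chi_e$ for arbitrarily large $e$. So, below its length, $t_i$ marks exactly the values of $f$. The $t_i$ are distinct, so their lengths are unbounded. The range of $f$ then exists by $\Delta^0_1$-comprehension, a contradiction. Hence $(L_e)$ is an \fess.

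Let $R(m)$ be the set of strings of length $m$. Then $R^{-1}[L_e]=[e]$, so Kanazawa's lemma fails. Finally, number the strings in order of length, and let $k_e$ be the number of strings of length at most $e$. For $e<e'$, the set $L_{e'}$ contains a string of length $e$ and $L_e$ does not. So $(k_e,e)_{e\in\Nset}$ is bad in the segment order, and (a)$\Rightarrow$(b) fails too.
\end{proof}

In Theorem~\ref{thm:transfer}, the \wqo\ counterpart of Wright's theorem is closure under products. That statement follows from the chain-antichain principle~\cite{CMS}, which is strictly weaker than $\mathsf{RT}^2_2$~\cite{HS}. So a closure theorem for \fess s can be strictly stronger than the \wqo\ theorem from which it is transferred.

\end{document}
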